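# On the Number of Rounds Needed for Boosting with Non-Convex Fisher-Consistent Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex losses are used in boosting because they discount badly misclassified observations. We ask what this costs when every observation is clean. For the generic boosting algorithm of Neykov, Liu and Cai (2016), we determine the worst-case number of rounds needed to give positive margins to $N$ observations that are separable with a fixed margin. For their LogLog loss the answer is $N^{\Theta(\log N)}$, whereas the exponential loss needs $O(\log N)$ rounds. More generally, if the slope of the loss decays like $|x|^{-\alpha}$ as $x\to-\infty$, the answer is $N^{\Theta(\min\{\log N,\,1/(1-\alpha)\})}$, uniformly in $\alpha\in[0,1]$. The lower bound holds for any number of classes, with exact greedy search over a fixed bag, even if the majority vote of three classifiers in the bag is perfect. The upper bound follows by showing that every round also decreases a second, faster growing loss.

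**Keywords:** Boosting, Non-Convex Losses, Multiclass Classification, Iteration Complexity

## 1. Introduction

The basic guarantee of boosting concerns separable samples. If a weighted vote of weak learners classifies $N$ observations correctly with a fixed margin, then AdaBoost reaches zero training error in $O(\log N)$ rounds (Freund and Schapire, 1997). Boosting with a convex loss is, however, sensitive to label noise (Long and Servedio, 2010), and non-convex losses have been proposed as robust alternatives (Masnadi-Shirazi and Vasconcelos, 2008). Neykov et al. (2016) introduced a broad class of Fisher-consistent losses, together with one boosting algorithm for the whole class. Their leading non-convex example is the LogLog loss $\log\log(e^{-x}+e)$. Their convergence rate (Theorem 3.4 there) requires a convex loss and a sample on which the empirical risk attains its minimum, so it covers neither this loss nor separable samples.

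Most work on the speed of boosting concerns convex losses. Telgarsky (2012, 2013) obtained rates for families containing the logistic loss. Mukherjee et al. (2013) proved lower bounds using samples on which every nearly optimal combination has a large norm. Closest to our question, Duffy and Helmbold (1999) gave one set of conditions under which a loss yields a PAC boosting algorithm and another under which it does not. They applied these to the logistic loss and to a bounded sigmoidal loss, respectively. LogLog lies between the two, being non-convex but unbounded. Li and Bradic (2018) studied the convergence and robustness of a different non-convex booster. Nock and Mansour (2024) obtained rates for very general losses, under a regularity assumption on the weights produced during the run.

In this paper we determine the worst-case number of rounds, up to constants in the exponent, for a scale of losses running from the logistic loss to LogLog. Monotonicity of the LogLog risk gives only a bound of $e^{O(N)}$ rounds. We show that the correct order is $N^{\Theta(\log N)}$.

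Section 2 describes the algorithm and the losses. Section 3 states the main result and the descent property behind the upper bound. Section 4 constructs the samples that give the lower bound, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Generic Boosting for a Class of Slowly Growing Loss Functions

In this section we write the algorithm in terms of margins and specify the losses to be studied.

### 2.1 The Boosting Algorithm

Let $(C_i,\mathbf X_i)$, $i=1,\dots,N$, be a sample with $C_i\in\{1,\dots,n\}$, and let $\mathcal G$ be a finite bag of classifiers. Put
$$\theta=1/(n-1),\qquad \rho=1+\theta .$$
A classifier is encoded by the vector with entry $1$ at the predicted class and $-\theta$ elsewhere. The algorithm builds a non-negative combination $\mathbf F$ of these vectors, and the *margin* of observation $i$ is $v_i=F_{C_i}(\mathbf X_i)$. Thus a classifier acts on the margins through a vector $\mathbf z$, with $z_i=1$ where it is right and $z_i=-\theta$ where it is wrong.

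For a loss $\phi$ write $w=-\dot\phi$. Algorithm 1 of Neykov et al. (2016), with their choice $g=\exp$ (their equation (18)), starts from $\mathbf v=0$. In each round it maximizes
$$\Gamma(\mathbf z,\beta)=\sum_{i=1}^N(1-e^{-\beta z_i})\,w(v_i+\beta z_i)\tag{1}$$
over the bag and over $\beta\ge0$, and replaces $\mathbf v$ by $\mathbf v+\beta\mathbf z$. We write $\mathbf v^{(m)}$ for the margins after $m$ rounds.

**Definition 2.1** *The sample is $\gamma$-separable if some convex combination of the vectors $\mathbf z$ has all coordinates at least $\gamma$. Let $T_\phi(N,\gamma)$ be the supremum of $\min\{m:\min_i v_i^{(m)}>0\}$ over all bags, all $\gamma$-separable samples of size at most $N$, and all ways of breaking ties.*

Under the rule $\operatorname{argmax}_jF_j$, with ties counted as errors, positive margins are necessary for zero training error. For $n=2$ they are also sufficient.

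### 2.2 The Loss Functions

For $\alpha\in[0,1]$ let $u(x)=e^{-x}$ if $x\geq0$, and $u(x)=(1+|x|)^{-\alpha}$ if $x\le0$. Fix $D\ge1$. Let $\mathcal L_\alpha$ be the class of twice continuously differentiable losses with $\phi(+\infty)=0$ and
$$D^{-1}u\le w\le Du,\qquad -D\le(\log w)'\le 1-1/D.\tag{2}$$
These losses are unbounded above, and $-e^{-x}w(x)$ increases strictly to zero. They therefore belong to the Fisher-consistent class of Neykov et al. (2016).

**Example 2.1** Let
$$\phi_\alpha(x)=\frac{\{\log(e^{-x}+e)\}^{1-\alpha}-1}{1-\alpha}\quad(\alpha<1),\qquad \phi_1(x)=\log\log(e^{-x}+e).$$
This family joins the shifted logistic loss $\phi_0$ to the LogLog loss $\phi_1$. We have
$$w(x)=\frac{\{\log(e^{-x}+e)\}^{-\alpha}}{1+e^{x+1}},\qquad (\log w)'(x)=\frac{\alpha/\log(e^{-x}+e)-e^{x+1}}{1+e^{x+1}},$$
and (2) holds with $D=5$ for every $\alpha$.

**Remark 2.1** Neykov et al. (2016) classify by $\operatorname{argmax}_j\dot\phi(F_j)$. For $\phi_\alpha$ we have $(\log w)'(x)\le-\tanh\{(x+1)/2\}$, so $w(y)<w(x)$ whenever $-y\le x<y$. Their rule therefore agrees with $\operatorname{argmax}_jF_j$ when $n=2$. For every $n$, it also makes the errors exhibited in Theorem 4.1.

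## 3. Convergence of the Algorithm on Separable Samples

In this section we state the main result and explain its upper bound. Put
$$\Lambda_\alpha(N)=\min\{\log N,\ 1/(1-\alpha)\},\qquad \Lambda_1(N)=\log N.$$

**Theorem 3.1** *Fix $n\ge2$, $\gamma\in(0,1)$ and $D$. There are positive constants $c,C,N_0$, depending only on these, such that for all $\alpha\in[0,1]$, $\phi\in\mathcal L_\alpha$ and $N\ge N_0$,*
$$N^{c\Lambda_\alpha(N)}\le T_\phi(N,\gamma)\le N^{C\Lambda_\alpha(N)}.$$
*In particular, $T_\phi(N,\gamma)=N^{\Theta(\log N)}$ for the LogLog loss.*

The number of rounds is thus polynomial for each $\alpha<1$, with a degree of order $1/(1-\alpha)$. For LogLog no polynomial bound holds, however close $\gamma$ is to one.

The difficulty in the upper bound is that the LogLog risk barely restricts how negative a margin can become. We use a second loss, which plays no part in the algorithm.

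**Proposition 3.2** *There are $c_1,c_2>0$, depending only on $n,\gamma,D$, with the following property. Let $N\geq3$, $\phi\in\mathcal L_\alpha$, and*
$$b=1-\frac{c_1}{\log N},\qquad \psi(x)=\int_x^\infty w(y)^b\,dy .$$
*On a $\gamma$-separable sample of size at most $N$, every round satisfies*
$$\sum_i\psi(v_i^{(m)})-\sum_i\psi(v_i^{(m+1)})\ge c_2\sum_i w(v_i^{(m)})^b .$$

For LogLog, $\psi(-r)$ grows like $r^{c_1/\log N}$, which keeps all margins above $-N^{O(\log N)}$. This leads to the following bound.

**Theorem 3.3** *In the setting of Proposition 3.2 there is $T_0\le N^{C\Lambda_\alpha(N)}$ such that, for every $m>T_0\log N$, all margins are positive and*
$$\min_i v_i^{(m)}\ge m/T_0-\log(CN).$$

**Remark 3.1** The algorithm of Neykov et al. (2016) also allows auxiliary functions $g\ne\exp$. In the variables $v_i=\log g(F_{C_i}(\mathbf X_i))$ it is iteration (1) for the loss $x\mapsto\phi(g^{-1}(e^x))$. Take $\phi(x)=\log(1+e^{-x})$ and the admissible function $g(x)=\exp[\phi_1^{-1}\{\phi_1(0)\phi(x)/\log 2\}]$. The resulting run is that of LogLog. Hence the choice of $g$ alone can make a convex loss need $N^{\Theta(\log N)}$ rounds.

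## 4. A Worst-Case Data Example

In this section we construct the samples for the lower bound.

**Theorem 4.1** *Fix $n\ge2$, $q\ge3$ and $D$. There are $c,N_0>0$ such that, for all $\alpha\in[0,1]$ and $N\ge N_0$, there is a sample of size at most $N$ and a bag of at most $N$ classifiers with the following properties.*

*i. The bag contains $q$ classifiers such that each observation is misclassified by exactly one of them.*

*ii. If $n\geq3$, the bag is closed under looping, that is, under cyclic shifts of the predicted label.*

*iii. For every $\phi\in\mathcal L_\alpha$ and every way of breaking ties, some observation has a negative margin after each of the first $N^{c\Lambda_\alpha(N)}$ rounds.*

By i. the sample is $(1-\rho/q)$-separable. Theorems 3.3 and 4.1 therefore imply Theorem 3.1.

### 4.1 The Sample

The construction uses a small constant $\delta\in(0,1)$, large integer constants $Q$ and $A$, and a large integer $K$. Put
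$$H=\frac1K\sum_{p=1}^K\Big(\frac Kp\Big)^\alpha,\qquad L=\max\{1,\lfloor\delta H\rfloor\},$$
$$\ell=\lfloor\log_2K\rfloor,\qquad k=\lceil5\log_\rho K\rceil,\qquad I=k+KL\ell .$$
Since $H\ge\int_{1/K}^1y^{-\alpha}dy=\int_0^{\log K}e^{-(1-\alpha)y}dy$, we have
$$e^{-1}\Lambda_\alpha(K)\le H\le1+\log K.\tag{3}$$

From now on $i=1,\dots,I$ indexes *groups* of observations. Group $i$ has $q$ *cells* $(i,a)$, and the cells with a given $a$ form a *column*. Each cell has $n-1$ parts of $\mu_i$ observations, where
$$\mu_1=K^A,\qquad \mu_i=K^{10}Q^{k-i}\ \ (2\le i\le k),\qquad \mu_i=2^{\ell-\lceil(i-k)/(KL)\rceil}\ \ (i>k).$$
The predictors are distinct and the labels are arbitrary. For $j>k$ we have
$$\sum_{i\ge j}\mu_i\le2KL\mu_j\le K^3,\qquad \mu_j/2\le\mu_i\le\mu_j\quad(j\le i\le j+K).\tag{4}$$

### 4.2 The Bag

Let $\lambda_1=\rho^{1-k}$ and $\lambda_l=\rho^{l-k}-\rho^{l-1-k}$ for $2\le l\le k$. These numbers sum to one, and each after the first is at most the sum of its predecessors. By induction, every point of $[0,1]$ is within $\lambda_1$ of a subset sum. For $k<i\le k+K$ choose $S_i\subseteq\{1,\dots,k\}$ with
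$$\Big|\sum_{l\in S_i}\lambda_l-\rho^{(i-k)/K-1}\Big|\le\lambda_1,\qquad S_{k+K}=\{1,\dots,k\}.\tag{5}$$

There is one classifier $G_{j,a}$ for each *type* $j\in\{1,\dots,I-K\}\cup\{I+1\}$ and each column $a$. It treats a group in one of three ways.

- The groups $i<j$ are *retired*: it is wrong on cell $(i,a)$ and right on the other cells.
- Some groups are *up*: it is right on all their cells. For $j\le k$ these are group $j$ and the groups $k<i\le k+K$ with $j\notin S_i$. For $k<j\le I-K$ they are the groups $j,\dots,j+K-1$.
- All remaining groups are *down*: it is wrong on all their cells.

Where it is wrong on a cell, it predicts the true label plus $p$ (mod $n$) on the $p$th part. If $n\ge3$ we add all cyclic shifts of these classifiers, which gives property ii. Type $I+1$ retires every group, which gives property i. Group $I$ is down under every other type.

Informally, the run proceeds as follows. Measure time by the sum of the step sizes. A group that moves down until time $t$, and up afterwards, reaches margin zero at time $\rho t$. The first $k$ types arrange $K$ groups at nearly evenly spaced negative margins. These groups form a queue, and whenever the leading group crosses zero it is retired and a new group joins. An observation in the queue weighs, on average, about $H$ times as much as one still waiting. The queue can therefore outweigh about $H$ times its own size. The number of waiting observations need only halve each time $t$ grows by a factor $e^{cH}$, and it can halve about $\log K$ times.

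## 5. Discussion

We found the worst-case number of rounds of generic boosting on separable samples, up to constants in the exponent. The results describe a worst case and do not conflict with the good empirical performance of LogLog reported by Neykov et al. (2016).

We have not determined the constants or their dependence on $\gamma$. For $n=2$ our bag is not closed under looping, and we do not know whether that closure improves the binary worst case. For $n\ge3$ the upper bound concerns positive margins, which need not give zero training error. This limitation comes from $\gamma$-separability itself, which for small $\gamma$ is too weak for multiclass boosting (Mukherjee and Schapire, 2013).

## Appendix A. Proofs

The letters $c,C$ denote positive constants that depend only on $n,\gamma,q,D$ and may change from line to line. Write $\Phi$ and $W$ for the sums of $\phi(v_i)$ and $w(v_i)$ over the observations. Primes denote values after a round. For the selected pair $(\mathbf z,\beta)$ we have $\Gamma=U-V$, where
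$$U=(1-e^{-\beta})\sum_{z_i=1}w(v_i'),\qquad V=(e^{\theta\beta}-1)\sum_{z_i=-\theta}w(v_i').$$

**Lemma A.1** *On a $\gamma$-separable sample, (1) has a maximizer. There are constants $c_0,\beta_0>0$ such that in every round*
$$\Phi-\Phi'\ge U-V\ge c_0W,\qquad \beta\ge\beta_0,\qquad U\le\Phi.$$

**Proof** By separability some $\mathbf z$ has $\sum_iw(v_i)z_i\ge\gamma W$. By (2), $\Gamma(\mathbf z,\beta)\ge(\gamma\beta-C\beta^2)W$ for $\beta\le1$. So the supremum of (1) is at least $c_0W$. It is attained because $\limsup_{\beta\to\infty}\Gamma\le0$ for every classifier.

Since $(\log w)'\le1$, we have $c_0W\le U\le(e^\beta-1)W$. This gives $\beta\ge\beta_0:=\log(1+c_0)$. Integrating the same derivative bound gives
$$\phi(v_i)-\phi(v_i')\ge(1-e^{-\beta z_i})w(v_i').$$
Summing over all $i$ gives $\Phi-\Phi'\ge U-V$. Summing over those with $z_i=1$ gives $U\le\Phi$. ■

**Proof [Proof of Proposition 3.2]** Put $\varepsilon=1-b$ and $\lambda=1-1/D$, and take $c_1\le1/2$. Let
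$$\eta=\int_0^{\beta_0}(e^{-\lambda y}-e^{-y})\,dy>0.$$
If $z_i=1$, then (2) and $\beta\geq\beta_0$ give
$$\psi(v_i)-\psi(v_i')\ge w(v_i')^b\int_0^\beta e^{-\lambda y}dy\ge(1+\eta)(1-e^{-\beta_0})^\varepsilon\{(1-e^{-\beta})w(v_i')\}^b .$$
If $z_i=-\theta$, then (2) and the subadditivity of $y\mapsto y^b$ give
$$\psi(v_i')-\psi(v_i)\le w(v_i')^b\,\frac{e^{b\theta\beta}-1}{b}\le\frac1b\{(e^{\theta\beta}-1)w(v_i')\}^b .$$
For at most $N$ non-negative numbers, $(\sum y_i)^b\le\sum y_i^b\le N^\varepsilon(\sum y_i)^b$, and here $N^\varepsilon=e^{c_1}$. As $V\le U$, the total decrease is at least
$$\{(1+\eta)(1-e^{-\beta_0})^\varepsilon-e^{c_1}/b\}\,U^b .$$
Since $\varepsilon\le c_1$, the expression in braces exceeds $\eta/2$ when $c_1$ is small. Finally, $U^b\ge(c_0W)^b\ge c\sum_iw(v_i)^b$. ■

**Proof [Proof of Theorem 3.3]** By (2), for $x\ge0$ both $\psi(x)$ and $w(x)^b$ are within constant factors of $e^{-bx}$. For $r\ge0$,
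$$\psi(-r)\ge c+cr(1+r)^{-\alpha b}\ge c(1+r)^\nu,\qquad \nu=1-\alpha b\ge\max\{1-\alpha,\ c_1/\log N\}.$$
By Proposition 3.2, $\Psi=\sum_i\psi(v_i)$ never exceeds $N\psi(0)$. Hence every negative margin satisfies
$$1+|v_i|\le R:=(CN)^{1/\nu}\le N^{C\Lambda_\alpha(N)}.$$
It follows that $\psi(v_i)\le CNR\,w(v_i)^b$ for margins of either sign. Proposition 3.2 now gives $\Psi'\le(1-1/T_0)\Psi$ with $T_0=CNR$. Therefore
$$\psi(v_i^{(m)})\le N\psi(0)e^{-m/T_0}.$$
For $m>T_0\log N$ the right side is below $\psi(0)$, so $v_i^{(m)}>0$. The last claim follows from $\psi(x)\ge ce^{-x}$ for $x\ge0$. ■

The rest of the appendix concerns the example of Section 4. The constants $Q$ and $\delta$ are chosen first, then the constant $M$ of Lemma A.4, and then $A$. We take $K$ large in terms of all of them. Until the last paragraph, $c$ and $C$ do not depend on $M$ or $A$.

*Time* $t$ is the sum of the steps taken so far. Let $t_0=0$, and let $t_j$ be the starting time of the first round whose type exceeds $j$, or $\infty$ if there is none. *Stage $j$* is the interval $[t_{j-1},t_j)$.

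In a round with selected step $\beta$, define the *cost* of an observation with margin $v$ as
$$w(v-\theta\beta)+\frac{1-e^{-\beta}}{e^{\theta\beta}-1}\,w(v+\beta).$$
The cost of a classifier is the total cost of the observations it misclassifies.

**Lemma A.2** *The selected classifier has minimal cost and is one of the $G_{j,a}$. All observations in a cell have a common margin $v_{i,a}$, and*
$$c\mu_i\,u(v_{i,a}-\theta\beta)\le\text{cost of cell }(i,a)\le C\mu_i\,u(v_{i,a}-\theta\beta).\tag{6}$$
*If type $I+1$ has not been used before time $t$, the round starting at $t$ satisfies*
$$\beta\le C\log\{2+(1+t)\Phi\}.\tag{7}$$

**Proof** At the selected $\beta$, the criterion (1) equals a term free of $\mathbf z$ minus $(e^{\theta\beta}-1)$ times the cost. This proves minimality.

Suppose inductively that margins are constant on cells. For $n\ge3$, a nontrivial shift of $G_{j,a}$ is right on at most one part of each cell. Its cost is then at least half the cost of the whole sample. Some $G_{I+1,a}$ costs at most a fraction $1/q$ of that total. So shifts are never selected, and margins remain constant on cells.

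For $y\ge0$ we have $u(x+y)\le(1+y)u(x)$. Also, $(1+\rho\beta)(1-e^{-\beta})/(e^{\theta\beta}-1)$ is bounded over $\beta>0$. Together with (2), these facts give (6).

Finally, the selected classifier is wrong on a cell of group $I$, whose margin is $-\theta t$. Hence $c(e^{\theta\beta}-1)/(1+t+\beta)\le V\le U\le\Phi$, which gives (7). ■

Until group $i$ is first retired, its cells share a margin, which we denote by $v_i$.

**Lemma A.3** *If $A$ is large, then $(A/2)\log K\le t_1\le CA\log K$, and $\Phi\le K^C$ from time $t_1$ on.*

**Proof** The sample has at most $K^{A+1}$ observations. By (7), a round starting at $t\le\min\{t_1,K\}$ has $\beta\le C'A\log K$ for a constant $C'$. At such a time $v_1=t$ and $v_2=-\theta t$.

Suppose also that $t\ge(C'+1)A\log K$. Replacing type 1 by type 2 adds cost at most $C$ on group 1, and at most $CK^3$ on the groups beyond $k$. It saves at least $cK^9$ on group 2. So type 1 is not selected. Since steps are at least $\beta_0$, we conclude that $t_1\le(2C'+1)A\log K$.

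The classifier selected at $t_1$ is wrong on a cell of group 1, and it costs no more than type 1. Thus
$$K^Au(t_1-\theta\beta)\le C\sum_{i\ge2}\mu_i\le K^C .$$
Since $u\ge1/(1+K)$ on $[-K,0]$, for large $A$ this forces $t_1-\theta\beta>0$. Therefore $K^Ae^{-t_1}\le K^C$. This gives the lower bound on $t_1$ and bounds the contribution of group 1 to $\Phi$ at time $t_1$. The other groups contribute at most $C(1+t_1)\sum_{i\ge2}\mu_i\le K^C$. By Lemma A.1, $\Phi$ does not increase afterwards. ■

To control the retired groups, define
$$h_{p,a}=\min_{i<p}(v_{i,a}-\log\mu_i),\qquad \Theta_p=\sum_{a=1}^qh_{p,a},$$
with $h_{1,a}=+\infty$. Under a type $j\geq p-1$, each group $i<p$ is retired or up. The classifier $G_{j,a}$ then lowers $h_{p,a}$ by at most $\theta\beta$ and raises each of the other $q-1$ terms by $\beta$. Hence
$$\text{a round of type at least }p-1\text{ increases }\Theta_p\text{ by at least }\beta.\tag{8}$$

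**Lemma A.4** *Put $J=I-K-1$ if $\delta H\ge1$, and $J=k$ otherwise. For suitable $Q,\delta$ there are constants $\kappa,C_2,C_3,M$ with the following property. Let $2\le j\le J$ and $s=t_{j-1}<\infty$, and put $E=\log(Ks)$ and $d=-v_j(s)$. Assume that:*

*(a) at time $s$, all cells of the groups $i<j$ have positive margins, and $\Theta_{j-1}\ge q\kappa E$;*

*(b) $d\ge ME$;*

*(c) if $j\le k$, then $s\le K^6$;*

*(d) if $j>k$, then $v_i(s)\le-3d/2$ for all $i>j$, and $v_{j+p-1}(s)\ge-2ps/K$ for $1\le p\le K$.*

*Then $s+d<t_j\le s+d+C_3E$. The rounds of stage $j$ whose type is not $j$ have total length at most $C_2E$. Moreover, (a) holds for stage $j+1$.*

**Proof** We consider only rounds starting at times $t$ with $s\le t\le\min\{t_j,s+3d/2\}$. Since $d\le s$, we have $t\le3s$. Before such a round only types at most $j$ have been used. If $j\le k$, the groups $j<i\le k$ and $i\ge k+K$ therefore have margin $-\theta t$. If $j>k$, the groups $i\ge j+K$ have margin $-\theta t$, and by (d) all groups $i>j$ have non-positive margins.

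*Step 1: cost estimates.* By (7) and Lemma A.3, $\beta\le C_1E$ for a constant $C_1$. Taking $M\geq C_1+1$ gives $1+\beta\le d\le s$. By (6),
$$\begin{aligned}&\text{a cell with }v_{i,a}-\theta\beta\le0\text{ costs at least }c\mu_is^{-\alpha},\\&\text{a cell with }v_{i,a}=-\theta t\text{ costs at most }C\mu_is^{-\alpha}.\end{aligned}\tag{9}$$
The constants in (6) and (9) do not depend on $Q$ or $\delta$. By (4) and (6), the groups beyond $k$ cost at most $CK^3$ in total.

Put $\kappa=C_1+5$, and call $p$ *clear* if $h_{p,a}\ge\kappa E$ for some column $a$. This holds in particular if $\Theta_p\ge q\kappa E$. For such a column, the cells $(i,a)$ with $i<p$ cost in total at most
$$CIe^{-5E}\le(Ks)^{-2}.\tag{10}$$
By (9), this is less than the cost of any single cell with $v_{i,a}-\theta\beta\le0$.

*Step 2: while $v_j\le0$, no type above $j$ is selected.* We compare $G_{j+r,a}$, where $r\geq1$, with $G_{j,a}$. They agree on the groups $i<j$.

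Let $j\le k$. The higher type incurs the additional cost of cell $(j,a)$, which is at least $c\mu_js^{-\alpha}$. It saves at most
$$Cs^{-\alpha}\sum_{j<i\le k}\mu_i+CK^3\le\frac{C\mu_js^{-\alpha}}{Q-1}+CK^3 .$$
By (c), $\mu_js^{-\alpha}\ge K^4$. So the higher type costs strictly more if $Q$ is large.

Let $j>k$, so that $L\le\delta H$, and put $r'=\min\{r,K\}$. The higher type incurs the additional cost of the cells $(j+p-1,a)$ for $1\le p\le r'$. Their margins are non-positive. By (d), $d\le 2s/K$ and
$$1+|v_{j+p-1}(t)|+\beta\le7ps/K.$$
By (4) and (6), the additional cost is at least
$$c\mu_js^{-\alpha}\sum_{p=1}^{r'}(K/p)^\alpha\ge c\mu_js^{-\alpha}r'H,$$
because the summands are non-increasing. Savings occur only on the groups $j+K\le i<j+K+r$. By (4) and (9), they total at most
$$C\mu_js^{-\alpha}\min\{r,2KL\}\le2C\delta\,\mu_js^{-\alpha}r'H .$$
So the higher type costs strictly more if $\delta$ is small.

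*Step 3: let $p\in\{j-1,j,j+1\}$, and assume $v_j\le0$ if $p=j-1$. If $p$ is clear, no type below $p$ is selected.* Let $a$ be a column as in (10). In each of the following cases we compare a competitor with an arbitrary classifier of type below $p$.

| Case | Competitor | Its additional errors are confined to | Group it corrects |
|---|---|---|---|
| $p<k$ | $G_{p+1,a}$ | cells $(i,a)$ with $i<p$, and groups beyond $k$ | $p+1$ |
| $p=k$ | $G_{k+1,a}$ | cells $(i,a)$ with $i<p$ | $k+K$ |
| $p>k$ | $G_{p,a}$ | cells $(i,a)$ with $i<p$ | $p+K-1$ |

In the first two rows group $p$ causes no additional error, since it is down under every type below $p$. The group in the last column is up under the competitor and down under every type below $p$. Its margin is non-positive, by the first paragraph of the proof or by the assumption $v_j\le0$.

In the first row $j\le k$, so (c) and (9) give a saving of at least $cK^4$, against an additional cost of at most $CK^3$. In the other rows the saving exceeds the additional cost by (9) and (10). The competitor is therefore strictly cheaper.

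*Step 4: the course of the stage.* A round changes each margin by at most $\beta$. Hence $v_j\le0$ for $t\le s+d$, and Step 2 gives $t_j>s+d$. By (a), Step 3, (8) and induction over the rounds, $j-1$ stays clear for $t\le s+d$. Only types $j-1$ and $j$ are used in this period.

At time $s$ the cells of the groups $i<j$ have positive margins, so $c\mu_ie^{-v_{i,a}}\le\Phi\le K^C$. Thus $\Theta_j(s)\ge-C_0E$ for a constant $C_0$, and (8) gives
$$\Theta_j(t)\ge t-s-C_0E.\tag{11}$$
Let $s'$ be the first starting time of a round at or after $s+(C_0+q\kappa)E$. Then $s'\le s+C_2E$, where $C_2=C_0+q\kappa+C_1$. We take $M\ge2C_2$. By Step 3 and (8), from $s'$ on $j$ stays clear and (11) continues to hold. All rounds starting in $[s',t_j)$ that we consider therefore have type $j$.

For $t\ge s'$ it follows that $v_j(t)\ge t-s-d-2C_2E$. Since $j\ge2$, we have $\log\mu_j\le CE$. Hence $j+1$ is clear once $t\ge s+d+CE$, and Step 3 then forces a type above $j$. Steps lie between $\beta_0$ and $C_1E$, so $t_j\le s+d+C_3E$ for a constant $C_3$. Taking $M\ge2C_3$ keeps all these times in the range under consideration. This proves the first two assertions.

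It remains to check (a) for the next stage. In a round starting in $[s',t_j)$, the selected $G_{j,a}$ is a cheapest classifier of type $j$. Its cells $(i,a)$ with $i<j$ therefore cost at most $(Ks)^{-2}$ in total. By (9), they have positive margins after the round. So in each such round, every cell of a group $i<j$ either rises by $\beta$ or ends with a positive margin.

These cells have margins above $-C_2E$ at time $s'$, and $t_j>s'+C_2E$. All of them are therefore positive at $t_j$. Step 2 gives $v_j(t_j)>0$ as well. Finally, if $M\ge C_0+2q\kappa$, then (11) gives
$$\Theta_j(t_j)\ge2q\kappa E\ge q\kappa\log(Kt_j).\qquad■$$

**Proof [Proof of Theorem 4.1]** We apply Lemma A.4 successively for $j=2,\dots,J$. Hypothesis (a) holds for $j=2$, and the lemma passes it on to the next stage. We verify the other hypotheses.

First let $j\le k$. Group $j$ has always been down, so $d=\theta s$. Since $s\ge(A/2)\log K$, we have $E/s\le3/A$ for large $K$. Thus (b) holds if $A\ge3M/\theta$. As long as (c) holds, the lemma gives
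$$0<t_j-\rho t_{j-1}\le7C_3\log K.\tag{12}$$
Consequently $t_j\le\rho^{j-1}(t_1+C\log K)\le CAK^5\log K\le K^6$, which is (c) for the next stage. So (12) holds for all $2\le j\le k$. It also gives
$$t_k\ge K^5,\qquad \lambda_1t_k\le CA\log K,\qquad |t_l-t_{l-1}-\lambda_lt_k|\le C\log K\quad(1\le l\le k).\tag{13}$$

For $i\ge k$ put $\tau_i=t_k\rho^{(i-k)/K}$. For $i>k$, let $\sigma_i$ be $\rho$ times the total length of the stages $l$ such that group $i$ is down under type $l$. By (5), (13) and the definition of the bag,
$$|\sigma_i-\tau_i|\le K\quad(k<i\le k+K),\qquad \sigma_i=\rho t_{i-K}\quad(i>k+K).\tag{14}$$
We show by induction on $j\in(k,J]$ that Lemma A.4 applies to stage $j$ and that
$$|t_j-\sigma_j|\le K^2,\qquad |t_j/\tau_j-1|\le K^{-2}.\tag{15}$$

Assume this for the earlier stages beyond $k$, and let $s=t_{j-1}$. By (3), $\log\tau_I\le C\log^2K$. So $E\le C\log^2K$ in this stage and all earlier ones. Before time $s$, the rounds whose type differs from their stage have total length at most $CI\log^2K\le K^2/4$.

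A group that has never been retired has margin $s$ minus $\rho$ times the time it has spent down. For $j\le i<j+K$, all stages counted in $\sigma_i$ precede $s$. Therefore
$$|v_i(s)-(s-\sigma_i)|\le K^2/2\qquad(j\le i<j+K).\tag{16}$$
Combining (14), (16), $s\ge K^5$ and the induction hypothesis gives
$$v_{j+p-1}(s)=-s\{\rho^{p/K}-1+O(K^{-2})\}\qquad(1\le p\le K).$$
The groups $i\ge j+K$ have margin $-\theta s$. Since
$$\frac{p\log\rho}{K}\le p(\rho^{1/K}-1)\le\rho^{p/K}-1\le\frac pK,$$
hypotheses (b) and (d) hold for large $K$.

Lemma A.4 and (16) now give the first bound in (15). By (14), $|t_j/\tau_j-1|\le2K^2/\tau_j$ if $j\le k+K$. Otherwise,
$$|t_j/\tau_j-1|\le|t_{j-K}/\tau_{j-K}-1|+K^2/\tau_j .$$
Iterating this inequality and summing a geometric series gives $|t_j/\tau_j-1|\le CK^2/t_k\le K^{-2}$. This completes the induction.

If $\delta H\ge1$, then $L\ge\delta H/2$ and $t_J\ge\frac12K^5\rho^{L\ell-2}$. If $\delta H<1$, then $t_J=t_k\ge K^5$. In both cases $t_J\ge K^{4+cH}$. Every step before $t_J$ is at most $K$, by the proof of Lemma A.3 and Step 1 of Lemma A.4. So at least $K^{cH}$ rounds take place before $t_J$. Group $I$ is down in all of them. At time $t$, each of its observations has score $-\theta t$ for the true class and score $t$ for a wrong class.

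Finally, take $K=\lfloor N^{1/(A+1)}\rfloor$. The sample has at most $N$ observations, and the bag has at most $nqI\le N$ classifiers. By (3), $K^{cH}\ge N^{c'\Lambda_\alpha(N)}$, where $c'>0$ depends only on $n,q,D$. This proves property iii. ■
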